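# Optimal Dynamic Regret in Distributed Online Optimization with Limited Gradients and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of learners that track the minimizer of a time-varying global loss over a compact convex set. The local losses are strongly convex and smooth, with condition number $\kappa$ and gradients bounded by $G$. Eshraghi and Liang bound the dynamic regret by $O(1+C_T)$, where $C_T$ is the path length of the minimizers. Their method uses $O(\log t)$ consensus steps in round $t$, and their argument supports a coefficient of order $G\kappa$ on $C_T$. We determine the optimal coefficient for every gradient and communication budget. With $m$ gradient queries and $K$ exchanges per round, over networks that a message can cross in $\Delta$ exchanges, it is
$$\Theta\Big(G\Big(1+\sqrt\kappa\Big(\frac1m+\frac\Delta K\Big)\Big)\Big).$$
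The upper bound is deterministic, holds for each learner, and has no logarithmic factors. The lower bound allows randomization and messages of any size. In the setting of Eshraghi and Liang, with one gradient and $O(\log t)$ averaging steps per round, a new step-size rule lowers the coefficient from $G\kappa$ to the optimal $G\sqrt\kappa$.

## 1 Introduction

Learning and tracking tasks are often shared among machines whose data change over time. Each machine sees only its own loss, and it has time for a limited amount of computation and communication before the next loss arrives. Dynamic regret measures how well such a system follows its target. It compares the global loss $f_t$ at the learners' decisions with its value at the current minimizer $x_t^*$. The difficulty of an instance is described by the *path length*
$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|. \tag{1}$$

For $\lambda$-strongly convex and $\beta$-smooth losses, Mokhtari et al. (2016) showed that a single learner can achieve regret $O(1+C_T)$. Eshraghi and Liang (2021) extended this rate to time-varying networks with their algorithm DOMD-MADGC. Both analyses show that an update contracts the distance to the minimizer, and then multiply the sum of these distances by the gradient bound $G$. A gradient step contracts by $1-\Theta(1/\kappa)$, where $\kappa=\beta/\lambda$, so the resulting coefficient of $C_T$ has order $G\kappa$. (The constant printed by Eshraghi and Liang omits $\beta$. Remark 2 explains why it must be corrected.)

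Linear growth in $C_T$ cannot be avoided. The remaining question is how small its coefficient can be, and how that depends on the resources available in a round. We answer it up to an absolute constant.

We propose Distributed Online Gradient Descent with Escape Tests (DOGD-ET). It raises the step size when the decision leaves a ball of a prescribed radius, and lowers it when the decision stays inside for long enough. Its coefficient is $O(G(1+\sqrt\kappa(1/m+\Delta/K)))$ (Theorem 3). A version that communicates only by consensus averaging has coefficient $O(G\sqrt\kappa)$ (Theorem 4). A matching lower bound shows that every term is necessary (Theorem 5). Neither version needs to know $C_T$ or $T$.

## 2 Related Works

Path-length bounds go back to Zinkevich (2003). For strongly convex and smooth losses, one gradient per round gives the coefficient $O(G\kappa)$ (Mokhtari et al., 2016), and $O(\kappa)$ gradients per round give $2G$ (L. Zhang et al., 2017; Zhao and Zhang, 2021). Yang et al. (2016) obtain regret linear in $C_T$ for smooth convex losses whose gradients vanish at the minimizers. Against arbitrary comparators, the optimal rate for strongly convex losses grows polynomially in $T$ (Baby and Wang, 2022; see Y. Wang et al., 2026, and Y.-H. Wang et al., 2026, for recent reductions).

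The closest study of the condition number is by Madden et al. (2020). They consider the limiting distance to a minimizer that moves at bounded speed. They show that gradient descent incurs a factor of order $\kappa$, prove a lower bound of order $\sqrt\kappa$, and attain it by querying an old loss for about $\sqrt\kappa$ further rounds. Here, as in DOMD-MADGC, a loss can be queried only in its own round, and the quantity of interest is regret under a gradient bound.

In the distributed setting, Shahrampour and Jadbabaie (2018) obtain $O(\sqrt{T(1+C_T)})$ for convex losses. With strong convexity and smoothness, Dixit et al. (2019) obtain $O((1+C_T)\log T)$, and Y. Zhang et al. (2020) obtain a bound with an additional gradient-variation term. Eshraghi and Liang (2021) remove both extra terms. Optimal or nearly optimal dependence on the network is known for static regret (Wan et al., 2024) and for offline optimization (Scaman et al., 2017; Kovalev et al., 2021). Our result is a counterpart of these offline results for dynamic regret.

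Several of our tools come from earlier work. The relation between step size, radius and epoch length is that of epoch gradient descent (Hazan and Kale, 2014; see also Cutler et al., 2021). Pesme et al. (2020) use the distance from a restart point to decide when to reduce a stochastic step size. Our inner accelerated loop is the method of similar triangles (Tseng, 2008; Gasnikov and Nesterov, 2018), and we handle delay by interleaving copies (Weinberger and Ordentlich, 2002). The lower bound uses a chain of coordinates (Nesterov, 2004), split between distant learners (Arjevani and Shamir, 2015; Scaman et al., 2017), and flattened and randomly rotated (Woodworth and Srebro, 2016). The new ingredients are the two-way step-size rule with its potential function, and a sequence of chains that share one hidden minimizer.

## 3 Problem Formulation

### 3.1 Network Model

There are $n\ge2$ learners, linked in round $t$ by a connected undirected graph $\mathcal G_t$. Learner $i$ first plays a point $x_{i,t}$ of a compact convex set $\mathcal X\subset\mathbb R^d$. It then has access to a private loss $f_{i,t}$ until the round ends.

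In an *$(m,K)$-algorithm*, the rest of the round consists of $m\ge1$ gradient steps and $K\ge1$ exchange steps, in an order fixed in advance. In a gradient step, each learner obtains the value and gradient of its current loss at one point of $\mathcal X$. In an exchange step, each learner sends a message to each of its neighbors. Learners have identifiers, and memory, local computation and shared randomness are unrestricted.

The *flooding time* $\Delta$ is the least integer such that, during any $\Delta$ consecutive exchange steps, a message can be relayed from any learner to any other. For a fixed graph it is the diameter.

### 3.2 Distributed Online Optimization

The global loss is $f_t=\frac1n\sum_i f_{i,t}$, and $x_t^*$ is its minimizer over $\mathcal X$. This is the normalization used in the proofs of Eshraghi and Liang. Using the sum instead multiplies all regrets by $n$. The individual and average dynamic regrets are
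$$\mathrm{Reg}_{i,T}=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad \mathrm{Reg}^d_T=\frac1n\sum_{i=1}^n\mathrm{Reg}_{i,T}.$$
We prove upper bounds on every $\mathrm{Reg}_{i,T}$ and lower bounds on $\mathrm{Reg}^d_T$. Both are expressed through
$$\Gamma(\delta)=G\Big(1+\sqrt\kappa\Big(\frac1m+\frac\delta K\Big)\Big). \tag{2}$$

### 3.3 Preliminaries

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $D$ is the diameter of $\mathcal X$.

*Definition 1.* A differentiable function $f$ is $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz on $\mathcal X$. It is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal X$.

If a $\lambda$-strongly convex $f$ has $\|\nabla f\|\le G$ on $\mathcal X$, then $\lambda\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le2G\|x-y\|$. Hence
$$D\le 2G/\lambda. \tag{3}$$

*Definition 2.* Let $0<h\le1/\lambda$, and let $x^*$ minimize $f$ over $\mathcal X$. A *base step of size $h$* from $x\in\mathcal X$ returns a point $z\in\mathcal X$ such that $\|z-x\|\le2hG$ and, for some $y\in\mathcal X$,
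$$2h\big(f(y)-f(x^*)\big)+\tfrac12\|y-x\|^2+(1+\lambda h)\|z-x^*\|^2\le\|x-x^*\|^2. \tag{4}$$

## 4 Distributed Online Gradient Descent with Escape Tests

### 4.1 Algorithm Description

A small step size is needed for the decisions to settle at a stationary minimizer. It is wasteful when the minimizer is far away. With a larger step size $\eta$, gradient descent is still guaranteed to come within about $G\sqrt{\eta/\lambda}$ of the minimizer. If the decision travels much farther than this, then the minimizer either was far away or has moved. In both cases we can afford to increase $\eta$.

DOGD-ET therefore runs in epochs. Each epoch has a level $j\ge0$, which determines a step size, a radius and a maximum length:
$$\eta_j=4^jh,\qquad \rho_j=G\sqrt{\eta_j/\lambda},\qquad N_j=\Big\lceil\frac2{\lambda\eta_j}\Big\rceil .$$

**Algorithm 1 (DOGD-ET).** *Input:* a common point $x_1\in\mathcal X$, the constants $G$ and $\lambda$, and a base step of size $h$. Set $j=0$ and $s=1$. For $t=1,2,\dots$:

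1. Play $x_t$.
2. If $j=0$, let $x_{t+1}$ be the base step for $f_t$ from $x_t$. Otherwise let $x_{t+1}=\Pi(x_t-\eta_j\nabla f_t(x_t))$.
3. *Escape.* If $\|x_{t+1}-x_s\|>9\rho_j$, set $j\leftarrow j+1$ and $s\leftarrow t+1$.
4. *Timeout.* Otherwise, if $t+1-s=N_j$, set $j\leftarrow\max\{j-1,0\}$ and $s\leftarrow t+1$.

Line 2 needs global gradients. We give two ways to obtain them.

*Budgeted version.* If $K\ge3\Delta$, the learners compute up to $\min\{m,\lfloor K/(3\Delta)\rfloor\}$ exact global gradients per round along a spanning tree. If $K<3\Delta$, they run $\lceil2\Delta/K\rceil$ copies of the algorithm in rotation, so that each gradient is aggregated before its copy plays again. Details are in App. C.

*Consensus version.* Take $h=1/(2\beta)$. Given a weight matrix $W^t$, learner $i$ uses $K_t$ averaging steps to compute
$$x_{i,t+1}=\Pi\Big(\sum_{i'=1}^n\big((W^t)^{K_t}\big)_{ii'}\big(x_{i',t}-\eta_j\nabla f_{i',t}(x_{i',t})\big)\Big). \tag{5}$$
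It then sets a bit equal to one if $\|x_{i,t+1}-x_{i,s}\|>9\rho_j$. The bits are averaged for another $K_t$ steps, and a learner declares an escape if its result is positive.

### 4.2 Improved Dynamic Regret

We use the loss and network assumptions of Eshraghi and Liang.

*Assumption 1.* Each $f_{i,t}$ is $\lambda$-strongly convex and $\beta$-smooth, and $\|\nabla f_{i,t}\|\le G$ on $\mathcal X$.

*Assumption 2.* Each $W^t$ is doubly stochastic, its off-diagonal entries are supported on the edges of $\mathcal G_t$, and its second singular value satisfies $\sigma_2(W^t)<1$.

To cover inexact consensus, we analyze *perturbed runs* of Algorithm 1. In such a run, $x_{t+1}$ may be any point of $\mathcal X$ within distance $\varepsilon_t$ of the point prescribed in line 2. An escape must be declared if $\|x_{t+1}-x_s\|>9\rho_j$, and may be declared only if $\|x_{t+1}-x_s\|>8\rho_j$.

**Lemma 1.** *Under Assumption 1, every level $j\ge1$ reached by a perturbed run satisfies $\lambda\eta_j<1/4$. With $E=\sum_{t\le T}\varepsilon_t$,*
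$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)\le\frac{84G}{\sqrt{\lambda h}}\big(\|x_1-x_1^*\|+C_T+E\big)+\frac{DE}h .$$

The idea is as follows. Let $M$ be the distance to the minimizer at the start of an epoch, raised to at least $2\rho_j$ when $j\ge1$. Up to the movement of the minimizer, an escape does not increase $M$ and a timeout halves it. Since the decisions stay in a ball during the epoch, its regret is of order $2^{-j}MG/\sqrt{\lambda h}$. The potential $(1+2^{-j})M$ pays for this regret however the epoch ends. The full proof is in App. A.

The next lemma supplies the base steps. It is proved in App. B.

**Lemma 2.** *Let $f$ be $\lambda$-strongly convex and $\beta$-smooth, with $\|\nabla f\|\le G$ on $\mathcal X$.*

*(a) The map $x\mapsto\Pi(x-h\nabla f(x))$ is a base step of size $h=1/(2\beta)$.*

*(b) For each integer $\ell\ge1$, a base step of size $h=\min\{\ell^2/(8\beta),1/\lambda\}$ can be computed from $\ell$ gradients of $f$ at points of $\mathcal X$.*

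We can now state the regret bounds.

**Theorem 3.** *Under Assumption 1, for all $m,K\ge1$, the budgeted version of DOGD-ET is an $(m,K)$-algorithm that satisfies, for every learner $i$ and every $T$,*
$$\mathrm{Reg}_{i,T}\le1500\,G\Big(1+\sqrt\kappa\Big(\frac1m+\frac\Delta K\Big)\Big)\big(\|x_1-x_1^*\|+C_T\big).$$
*If $K\ge3\Delta$, or if the graph is fixed and known, each message contains at most one vector of $\mathbb R^d$.*

**Theorem 4.** *Under Assumptions 1 and 2, let $K_t$ be the least positive integer with $\sigma_2(W^t)^{K_t}\le1/(4000n\kappa^3t^2)$. The consensus version of DOGD-ET uses one gradient per learner per round and satisfies, for every $i$ and $T$,*
$$\mathrm{Reg}_{i,T}\le120\,G\sqrt\kappa\,\big(\|x_1-x_1^*\|+C_T\big)+\frac{G^2}\beta .$$

Both theorems are proved in App. C.

*Remark 1.* With $\ell\le\sqrt\kappa$ global gradients per round, an accelerated method contracts the distance to the minimizer by $1-\Theta(\ell^2/\kappa)$. The usual analysis then gives the coefficient $G\kappa/\ell^2$. The escape tests replace $\kappa/\ell^2$ by its square root, even when $\ell=1$.

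### 4.3 A Matching Lower Bound

*Definition 3.* For an integer $\tau\ge1$, cut time into consecutive blocks of $b=\max\{1,\lfloor(\tau-1)/K\rfloor\}$ rounds. The network is *$\tau$-separated* if each block has disjoint sets $\mathcal A,\mathcal B$ of at least $n/4$ learners such that, within the block, no message can travel from $\mathcal A$ to $\mathcal B$ in fewer than $\tau$ exchange steps.

A fixed graph is $\tau$-separated whenever it contains two such sets at distance at least $\tau$. On a path, the first and last $\lceil n/4\rceil$ learners give $\tau\ge\Delta/2$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix $G>0$, $\beta\ge\lambda>0$, $m,K\ge1$ and a $\tau$-separated network. There is a Euclidean ball $\mathcal X$ such that, for every $C\ge0$, all sufficiently large $T$, and every possibly randomized $(m,K)$-algorithm, some loss sequence fixed in advance satisfies Assumption 1, $C_T\le C$, and*
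$$\mathbb E\,\mathrm{Reg}^d_T\ge c\,\Gamma(\tau)\,(D+C).$$
*On an arbitrary network, the same statement holds with $\Gamma(0)$ in place of $\Gamma(\tau)$.*

The proof is in App. D. Applied to a path, Theorem 5 shows that Theorem 3 is optimal up to an absolute constant for all $\kappa,m,K,\Delta$. Its last sentence shows that the coefficient in Theorem 4 is optimal on every network.

*Remark 2.* Theorem 3 of Eshraghi and Liang states the coefficient $G/(1-\rho)$ with $\rho=(\mu'-\eta\lambda)/\mu$, for a $\mu$-strongly convex and $\mu'$-smooth regularizer. It permits $\eta$ arbitrarily close to $\mu'/\lambda$. This would give a coefficient close to $G$ for every $\kappa$, which Theorem 5 rules out. Their App. A deduces a Lipschitz gradient from an upper curvature bound, a step that also needs a lower curvature bound. For the Euclidean regularizer, the valid factor is $\rho=\max\{|1-\eta\lambda|,|1-\eta\beta|\}$. The best coefficient from their argument is then $G(\kappa+1)/2$.

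*Remark 3.* A sharper analysis of the Euclidean DOMD-MADGC would not give Theorem 4. App. F shows that its worst-case coefficient is $\Omega(G\kappa)$ for every fixed step size.

## 5 Discussion

Networks are often described by a spectral gap rather than a flooding time. In the present model the graph is fixed during a round and may change between rounds. This leads to two regimes, which meet at $K=1/\sqrt\gamma$.

**Corollary 6.** *Let $0<\gamma<1$ and $\delta_\gamma=1/\sqrt\gamma+1/(K\gamma)$. On every network satisfying Assumption 2 with $\sigma_2(W^t)\le1-\gamma$ for all $t$, the coefficient in Theorem 3 is $O(\Gamma(\delta_\gamma\log n))$. On some such network, every $(m,K)$-algorithm has coefficient at least a constant times*
$$\Gamma(\delta_\gamma)=G\Big(1+\sqrt\kappa\Big(\frac1m+\frac1{K\sqrt\gamma}+\frac1{K^2\gamma}\Big)\Big).$$

The proof is in App. E.

*Grids.* On the $\sqrt n\times\sqrt n$ grid, $\Delta=2(\sqrt n-1)$, and the outer quarters of the columns give $\tau\ge\Delta/4$. Theorems 3 and 5 therefore match on this graph. With $m=1$, the coefficient $O(G\sqrt\kappa)$ is attainable exactly when $K=\Omega(\sqrt n)$. DOMD-MADGC uses on the order of $n\log t$ exchanges in round $t$.

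**Communication cost vs. regret bound.** Taking $m=1$ and $K=3\Delta$ gives the coefficient $O(G\sqrt\kappa)$ with $O(T)$ exchanges in total, compared with $O(T\log T)$ for DOMD-MADGC. On paths and grids, the coefficient $O(G)$ is attainable exactly when $m=\Omega(\sqrt\kappa)$ and $K=\Omega(\Delta\sqrt\kappa)$. A surplus of one resource cannot make up for a shortage of the other.

**Scope.** The algorithm uses $G,\lambda,\beta,n$ and either $\Delta$ or $\sigma_2(W^t)$. The numerical constants are not optimized, so the gain over $G\kappa$ concerns large $\kappa$. The lower bound uses high dimension, so optimality is among dimension-free guarantees. When the graph changes and $K<3\Delta$, the budgeted version forwards many gradients in one message. Corollary 6 leaves a factor of $\log n$ open.

## 6 Conclusion

For strongly convex and smooth losses, the optimal coefficient of the path length in distributed dynamic regret is $\Theta(G(1+\sqrt\kappa(1/m+\Delta/K)))$. DOGD-ET attains it on any compact convex set, without knowledge of the path length or the horizon. With one gradient per round and ordinary consensus averaging, it improves the dependence on the condition number from $\kappa$ to $\sqrt\kappa$.

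## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.
- R. Dixit, A. S. Bedi, K. Rajawat, and A. Koppel. Distributed online learning over time-varying graphs via proximal gradient descent. CDC, 2019.
- N. Eshraghi and B. Liang. Improving dynamic regret in distributed online mirror descent using primal and dual information. arXiv:2112.03504, 2021.
- A. Gasnikov and Y. Nesterov. Universal method for stochastic composite optimization problems. Comput. Math. Math. Phys., 2018.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. JMLR, 2014.
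- D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
- L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: improved regret rates for strongly convex problems. CDC, 2016.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. ICML, 2020.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. IEEE Trans. Automatic Control, 2018.
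- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- Y. Wan et al. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. ICML, 2016.
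- L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.
- Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos. Distributed online convex optimization with improved dynamic regret. arXiv:1911.05127, 2020.
- P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. L4DC, 2021.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of Lemma 1

Level $j+1$ is first reached by an escape from level $j$. By (3), this requires $8\rho_j<2G/\lambda$, that is, $\lambda\eta_j<1/16$. Hence $\lambda\eta_{j+1}<1/4$.

Put $\Lambda=G/\sqrt{\lambda h}$. At every level that is reached,
$$\rho_j/\eta_j=2^{-j}\Lambda,\qquad 2^{-j}\Lambda\rho_j=G^2/\lambda,\qquad \eta_jG\le\rho_j. \tag{6}$$
Let $z_t$ be the point prescribed in line 2. Write $u_t=x_t^*$ and $u_{T+1}=u_T$, and define
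$$r_t=\|x_t-u_t\|,\qquad r_t'=\|z_t-u_t\|,\qquad p_t=\|u_{t+1}-u_t\|+\varepsilon_t .$$
Then $r_{t+1}\le r_t'+p_t$. For epoch $k$, with rounds $s,\dots,e$ and level $j=j_k$, set
$$P_k=\sum_{t=s}^ep_t,\qquad M_k=\begin{cases}r_s,&j=0,\\ \max\{r_s,2\rho_j\},&j\ge1.\end{cases}$$
The last epoch is cut off at $T$. Note that $\sum_kP_k=C_T+E$.

**Step 1: distance at the end of an epoch.** We claim that
$$r_{e+1}\le M_k+P_k\ \text{ always},\qquad r_{e+1}\le\tfrac12M_k+P_k\ \text{ after a timeout}. \tag{7}$$
If $j=0$, then (4) gives $r_t'\le r_t/\sqrt{1+\lambda h}$. The claim follows because $(1+\lambda h)^{N_0/2}\ge(1+\lambda h)^{1/(\lambda h)}\ge2$.

If $j\ge1$, nonexpansiveness of $\Pi$ gives
$$r_t'^2\le r_t^2-2\eta_j\langle\nabla f_t(x_t),x_t-u_t\rangle+\eta_j^2G^2. \tag{8}$$
Strong convexity and the optimality of $u_t$ show that the inner product is at least $\lambda r_t^2$. With $\theta=2\lambda\eta_j<1/2$, we get
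$$r_t'\le\phi(r_t),\qquad\text{where }\ \phi(r)=\sqrt{(1-\theta)r^2+\theta\rho_j^2/2}.$$
The function $\phi$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. By induction over the $l=e-s+1$ rounds,
$$r_{e+1}\le\sqrt{(1-\theta)^lr_s^2+\big(1-(1-\theta)^l\big)\rho_j^2/2}+P_k .$$
Since $r_s\le M_k$ and $\rho_j^2/2\le M_k^2/8$, the square root is at most $M_k$. After a timeout, $(1-\theta)^l\le\exp(-4)<1/8$, so it is at most $M_k/2$. This proves (7).

**Step 2: the potential.** After an escape,
$$8\rho_j<\|x_{e+1}-x_s\|\le r_{e+1}+P_k+r_s\le2(M_k+P_k).$$
Thus $2\rho_{j+1}=4\rho_j\le M_k+P_k$, and (7) gives $M_{k+1}\le M_k+P_k$.

After a timeout, $M_{k+1}\le M_k/2+P_k$. This follows from (7) and, when the new level is positive, from $2\rho_{j-1}=\rho_j\le M_k/2$.

Let $\Phi_k=(1+2^{-j_k})M_k$. After an escape, $\Phi_{k+1}\le(1+2^{-j}/2)M_k+2P_k$. After a timeout, $\Phi_{k+1}\le(1/2+2^{-j})M_k+2P_k$. In both cases,
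$$\Phi_{k+1}\le\Phi_k-\tfrac12\,2^{-j_k}M_k+2P_k .$$
This also holds for the last epoch if we set the following potential to zero. Summing and using $\Phi_1=2r_1$ yields
$$\sum_k2^{-j_k}M_k\le4(r_1+C_T+E). \tag{9}$$

**Step 3: telescoping inside an epoch.** Define
$$Q(x,v)=\|x-v\|^2-\|x_s-v\|^2=\|x-x_s\|^2+2\langle x-x_s,x_s-v\rangle .$$
Since $Q(x_s,u_s)=0$,
$$\sum_{t=s}^e(r_t^2-r_t'^2)=\sum_{t=s}^{e-1}\big[Q(x_{t+1},u_{t+1})-Q(z_t,u_t)\big]-Q(z_e,u_e).$$
For $t<e$ there was no escape, so $\|x_{t+1}-x_s\|\le9\rho_j$. Therefore
$$Q(x_{t+1},u_{t+1})-Q(x_{t+1},u_t)\le18\rho_jp_t,\qquad Q(x_{t+1},u_t)-Q(z_t,u_t)\le2D\varepsilon_t .$$
Also, $\|z_e-x_s\|\le9\rho_j+2\eta_jG\le11\rho_j$ and $\|x_s-u_e\|\le M_k+P_k$. Hence $-Q(z_e,u_e)\le22\rho_j(M_k+P_k)$. By (6),
$$\sum_{t=s}^e\frac{r_t^2-r_t'^2}{2\eta_j}\le2^{-j}\Lambda(11M_k+20P_k)+\frac Dh\sum_{t=s}^e\varepsilon_t. \tag{10}$$

**Step 4: regret of an epoch.** If $j\ge1$, convexity and (8) give
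$$f_t(x_t)-f_t(u_t)\le\frac{r_t^2-r_t'^2}{2\eta_j}+\frac{\eta_jG^2}2 .$$
Over the epoch, the last terms sum to at most $N_j\eta_jG^2/2\le2G^2/\lambda\le2^{-j}\Lambda M_k$, by (6).

If $j=0$, let $y_t$ be the point in (4). Since $f_t$ is $G$-Lipschitz,
$$f_t(x_t)-f_t(u_t)\le\frac{r_t^2-r_t'^2}{2h}+G\|y_t-x_t\| .$$
Inequality (4) also gives $\|y_t-x_t\|^2\le2(r_t^2-r_t'^2)\le4r_t(r_t-r_t')$. Because $1-(1+a)^{-1/2}\ge a/4$ on $[0,1]$, we have $r_t\le4(r_t-r_t')/(\lambda h)$. It follows that
$$G\|y_t-x_t\|\le4\Lambda(r_t-r_t')\le4\Lambda(r_t-r_{t+1}+p_t).$$
Over the epoch, these terms sum to at most $4\Lambda(M_k+P_k)$.

Together with (10), the regret of any epoch is at most
$$\Lambda\big(15\cdot2^{-j_k}M_k+24P_k\big)+\frac Dh\sum_{t=s}^e\varepsilon_t .$$
Summing over $k$ and applying (9) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**(a)** Let $y=z=\Pi(x-h\nabla f(x))$. Then $\|z-x\|\le hG$. The optimality condition for the projection is
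$$2h\langle\nabla f(x),z-x^*\rangle+\|z-x\|^2+\|z-x^*\|^2\le\|x-x^*\|^2 .$$
Smoothness and strong convexity give
$$f(z)-f(x^*)\le\langle\nabla f(x),z-x^*\rangle+\tfrac\beta2\|z-x\|^2-\tfrac\lambda2\|x-x^*\|^2 .$$
Since $h\beta=1/2$, these combine to
$$2h(f(z)-f(x^*))+\tfrac12\|z-x\|^2+\|z-x^*\|^2+\lambda h\|x-x^*\|^2\le\|x-x^*\|^2 .$$
In particular $\|z-x^*\|\le\|x-x^*\|$, and (4) follows.

**(b)** Let $a_k=4hk/(\ell(\ell+1))$ and $A_k=\sum_{l\le k}a_l$. Then $A_\ell=2h$, and $h\le\ell^2/(8\beta)$ implies $\beta a_k^2\le A_k$. Put $F(v)=f(v)+\|v-x\|^2/(4h)$. Start from $y_0=z_0=x$ and $\Psi_0(v)=\frac12\|v-x\|^2$. For $k=1,\dots,\ell$, define
$$\begin{aligned}
w_k&=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k,\\
F_k(v)&=f(w_k)+\langle\nabla f(w_k),v-w_k\rangle+\tfrac\lambda2\|v-w_k\|^2+\tfrac1{4h}\|v-x\|^2,\\
\Psi_k&=\Psi_{k-1}+a_kF_k,\qquad z_k=\operatorname*{argmin}_{\mathcal X}\Psi_k,\\
y_k&=(A_{k-1}y_{k-1}+a_kz_k)/A_k .
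\end{aligned}$$
All these points lie in $\mathcal X$, and the values $f(w_k)$ do not affect them. On $\mathcal X$ we have $F_k\le F\le F_k+\frac\beta2\|\cdot-w_k\|^2$.

We show by induction that $\Psi_k(z_k)\ge A_kF(y_k)$. This is clear for $k=0$. Since $\Psi_{k-1}$ is 1-strongly convex and $F_k$ is convex,
$$\begin{aligned}
\Psi_k(z_k)&\ge A_{k-1}F(y_{k-1})+\tfrac12\|z_k-z_{k-1}\|^2+a_kF_k(z_k)\\
&\ge A_kF_k(y_k)+\frac{A_k^2}{2a_k^2}\|y_k-w_k\|^2\ \ge\ A_kF(y_k).
\end{aligned}$$

Take $y=y_\ell$ and $z=z_\ell$. The function $\Psi_\ell$ is $2(1+\lambda h)$-strongly convex, so for every $v\in\mathcal X$,
$$2hf(y)+\tfrac12\|y-x\|^2+(1+\lambda h)\|z-v\|^2\le\Psi_\ell(v)\le2hf(v)+\|v-x\|^2 .$$
The choice $v=x^*$ gives (4). The choice $v=x$ gives $\|z-x\|^2\le2hG\|y-x\|-\frac12\|y-x\|^2\le2h^2G^2$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### Proof of Theorem 3

**Case $K\ge3\Delta$.** The first $\Delta$ exchanges of round $t$ all use $\mathcal G_t$, so this graph has diameter at most $\Delta$. In those steps the learners build a breadth-first tree rooted at learner 1.

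One global gradient then costs one gradient step and $2\Delta$ exchanges. A learner at depth $k$ sends the sum over its subtree to its parent at step $\Delta-k+1$. The root's average is passed down during the next $\Delta$ steps.

Thus $\ell=\min\{m,\lfloor K/(3\Delta)\rfloor\}$ successive global gradients fit in a round, and $1/\ell\le6(1/m+\Delta/K)$. All learners run the same exact copy of Algorithm 1 with the base step of Lemma 2(b). We have
$$G/\sqrt{\lambda h}=G\max\{1,\sqrt{8\kappa}/\ell\}\le17\,\Gamma(\Delta).$$
Lemma 1 with $E=0$ gives the claim, since $84\cdot17<1500$.

**Case $K<3\Delta$.** Let $q=\lceil2\Delta/K\rceil\le5\Delta/K$. Copy $a\in\{1,\dots,q\}$ starts at $x_1$, uses the base step of Lemma 2(a), and plays in rounds $a,a+q,a+2q,\dots$. In each round, the learners first query their gradients at the point just played.

Within $2\Delta\le qK$ exchanges everyone knows the average of these gradients, in time for that copy's next decision. On changing graphs, this is done by flooding the labeled local gradients. On a fixed graph, the learners use the schedule above on a precomputed tree. Gradients from different rounds then cross a given directed edge at different steps, so one vector per message suffices.

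By the triangle inequality, each copy's initial distance plus its path length is at most $\|x_1-x_1^*\|+C_T$. Lemma 1 gives each copy the coefficient $84\sqrt2\,G\sqrt\kappa\le120G\sqrt\kappa$. The total coefficient is at most $600G\sqrt\kappa\,\Delta/K$. ∎

### Proof of Theorem 4

Let $P=(W^t)^{K_t}$ and $\omega_t=1/(4000\kappa^3t^2)$. Since $\|P-\mathbf1\mathbf1^\top/n\|_2\le\sigma_2(W^t)^{K_t}\le\omega_t/n$, every entry of $P$ is positive and $\sum_{i'}|P_{ii'}-1/n|\le\omega_t$. So all learners declare an escape exactly when at least one bit is set. They therefore share the same epochs and levels.

Fix a learner $i$. We show by induction on $t$ that its decisions form a perturbed run, with the base step of Lemma 2(a). By the first part of Lemma 1, the current step size $\eta$ is at most $1/\lambda$.

Let $d_t$ be the largest distance between two decisions in round $t$, so $d_1=0$. Let $v_{i'}=x_{i',t}-\eta\nabla f_{i',t}(x_{i',t})$, and let $\bar v$ be the average of these vectors. Each $v_{i'}$ lies within $D+\eta G\le3G/\lambda$ of the initial point $x_1$. Hence every learner's weighted sum in (5) lies within $3\omega_tG/\lambda$ of $\bar v$, and
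$$d_{t+1}\le6\omega_tG/\lambda .$$
Smoothness gives $\|\bar v-(x_{i,t}-\eta\nabla f_t(x_{i,t}))\|\le(1+\eta\beta)d_t\le2\kappa d_t$. We may thus take $\varepsilon_t=3\omega_tG/\lambda+2\kappa d_t$.

The displacements tested by two learners differ by at most $d_{t+1}+d_s\le12\omega_1G/\lambda\le\rho_0$. So an escape implies $\|x_{i,t+1}-x_{i,s}\|>8\rho_j$, while a displacement above $9\rho_j$ forces an escape. This completes the induction.

Finally, $E\le15\kappa(G/\lambda)\sum_t\omega_t\le G/(160\kappa^2\lambda)$ and $D/h\le4G\kappa$. The terms containing $E$ in Lemma 1 total at most $124G\kappa E\le G^2/\beta$. ∎

## Appendix D. Proof of Theorem 5

We use two configurations, each with a block length $b$, a chain length $L$, and sets $\mathcal A,\mathcal B$ for each block.

- **(I)** $b=1$, $L=m$, and both $\mathcal A$ and $\mathcal B$ consist of all learners. This is available on every network.
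- **(II)** $b,\mathcal A,\mathcal B$ are as in Definition 3, and $L=\lfloor K/\tau\rfloor+2$.

In (II), $b/L\ge\tau/(4K)$. Indeed, $L\le3K/\tau$ when $\tau\le K$, while $L=2$ and $b\ge\tau/(2K)$ when $\tau>K$. Both configurations have the following property.

$(*)$ No decision made by a learner in $\mathcal B$ during a block can depend on a query made by a learner in $\mathcal A$ during that block.

For $b=1$ this holds because decisions precede queries. For $b>1$ it holds because the block has fewer than $\tau$ exchanges.

For each configuration we construct a *phase*: a random finite loss sequence, on a ball of some radius $R$, whose global minimizer is constant. We show that its expected average regret is at least
$$c'\,G\,b\max\{1,\sqrt\kappa/L\}\,R \tag{11}$$
for an absolute constant $c'>0$, whatever the learners' states at its start.

This suffices. Concatenate $\lfloor C/D\rfloor+1\ge(C+D)/(2D)$ independent phases, where $D=2R$, and then repeat the last losses until round $T$. The path length is at most $C$, and the regret of every round is nonnegative. Configuration (I) gives the bound with $\Gamma(0)$. The better of (I) and (II) gives the bound with $\Gamma(\tau)$. Averaging yields a fixed loss sequence with the same guarantee.

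Let $N=\lfloor\kappa/(672L^2)\rfloor$.

### D.1 The case $N=0$

Here $\sqrt\kappa/L<26$. Take $R=G/(2\lambda)$, and let a phase be one block. Draw $v=\pm Re_1$ with a uniform sign. Give the learners in $\mathcal A$ the loss $\frac\lambda2\|x-v\|^2$, and give the others $\frac\lambda2\|x\|^2$. Assumption 1 holds.

The regret of a point $x$ is $\frac\lambda2\|x-(|\mathcal A|/n)v\|^2$. By $(*)$, decisions in $\mathcal B$ are independent of the sign, so each has expected regret at least $\lambda R^2/32=GR/64$. The expected average regret of the phase is at least $bGR/256$. This proves (11).

### D.2 The case $N\ge1$

**The losses.** We work in convenient units and rescale at the end. A phase has $N$ blocks. Draw a uniformly random orthonormal family $\{e_{k,l}:1\le k\le N,\ 0\le l\le L\}$ in $\mathbb R^d$. Put
$$u=\sum_{k=1}^N\Big(4L^{3/2}e_{k,0}+\sum_{l=1}^L(4L+2-2l)\,e_{k,l}\Big),\qquad R=\|u\|,\qquad\alpha=\frac L{R^2}.$$
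The numbers $R$ and $\alpha$ are deterministic, with $16NL^3\le R^2\le32NL^3$ and $\alpha R\le1/4$. Let $\mathcal X$ be the ball of radius $R$ about the origin.

In block $k$, write $\xi_l=\langle e_{k,l},x\rangle$ and define the affine *links*
$$\begin{aligned}
c_0&=4L^{3/2}-\xi_0, & c_1&=4L+1-\xi_1,\\
c_l&=\xi_{l-1}-\xi_l-1\quad(2\le l\le L),\qquad & c_{L+1}&=\xi_L-\alpha\langle u,x\rangle-L-1 .
\end{aligned}$$
Direct substitution gives
$$c_0(u)=0,\qquad c_l(u)=1\quad(1\le l\le L+1),\qquad\sum_{l=1}^{L+1}\nabla c_l=-\alpha u. \tag{12}$$

Let $H(s)=s^2/2$ for $0\le s\le\sqrt L$, and $H(s)=\sqrt L\,s-L/2$ for $s>\sqrt L$. For a set $S$ of links, let
$$\psi_S(x)=H\big(\|(c_l(x)_+)_{l\in S}\|\big),$$
where $(\cdot)_+$ is the positive part. We use three sets: $\{0\}$, the odd indices in $\{1,\dots,L+1\}$, and the even indices in that range. Throughout the block, learner $i$ has the loss
$$F_i(x)=\frac\alpha2\|x\|^2+\frac n{|\mathcal A|}\mathbf 1_{i\in\mathcal A}\,\big(\psi_0+\psi_{\rm odd}\big)(x)+\frac n{|\mathcal B|}\mathbf 1_{i\in\mathcal B}\,\psi_{\rm even}(x).$$
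The global loss is $F=\frac\alpha2\|\cdot\|^2+\psi_0+\psi_{\rm odd}+\psi_{\rm even}$.

**Regularity.** The map $w\mapsto H(\|w_+\|)$ is the Moreau envelope of $\sqrt L$ times the distance to the nonpositive orthant. It is therefore convex, 1-smooth and $\sqrt L$-Lipschitz. Its gradient is $w_+\min\{1,\sqrt L/\|w_+\|\}$.

Apart from the term $-\alpha u$, the gradients of the odd links are orthogonal and have norm at most $\sqrt2$. The same holds for the even links. Each of these two affine maps thus has a linear part of norm at most $\sqrt2+1/4\le2$.

Consequently, $F_i$ is $\alpha$-strongly convex and 21-smooth, and $\|\nabla F_i\|\le13\sqrt L$ on $\mathcal X$. Its condition number is at most $21/\alpha\le672NL^2\le\kappa$.

**The minimizer.** Each parity class has at most $L$ links. By (12), the gradient of $F-\psi_0$ at $u$ is $\alpha u+\sum_{l=1}^{L+1}\nabla c_l=0$. Also $\psi_0\ge0=\psi_0(u)$. So $u$ is the global minimizer in every block, and
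$$|\xi_0|\le\tfrac12\quad\Longrightarrow\quad F(x)-F(u)\ge\psi_0(x)\ge H\big(4L^{3/2}-\tfrac12\big)\ge3L^2. \tag{13}$$

**What the learners can discover.** Condition on the algorithm's randomness and on all earlier phases. We assign to each learner, at each step, a set of *known* vectors whose indices are deterministic.

At the start of block $k$, everyone knows the vectors of earlier blocks and has a counter $\pi=0$. A learner with counter $\pi$ also knows $e_{k,1},\dots,e_{k,\pi}$. In a gradient step, its counter increases by one if its loss contains link $\pi+1$, and it comes to know $e_{k,0}$ if it belongs to $\mathcal A$. In an exchange step, it acquires everything its neighbors know and takes the largest of their counters and its own.

At every query, $\pi\le L-1$:

- In (I), at most $m-1$ gradient steps of the block precede the query.
- In (II), odd counter values are created only in $\mathcal A$, and positive even values only in $\mathcal B$. If $\tau\le K$, the block has one graph, in which these sets are at distance at least $\tau$. Value $l$ therefore needs at least $(l-1)\tau$ exchanges, and $\pi\le1+\lfloor K/\tau\rfloor$.
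- In (II) with $\tau>K$, nothing from $\mathcal A$ reaches $\mathcal B$ during the block, so $\pi\le1$.

Consider an auxiliary run in which a query by a learner with counter $\pi$ is answered after deleting all links $l>\pi+1$. Link $L+1$ is then always deleted. By induction, each query and decision in this run is a function of the vectors known to that learner.

Given those vectors, any other vector $e$ of the family is uniform on a unit sphere in a subspace of dimension at least $d-N(L+1)$. For the queried or played point $x$, Chebyshev's inequality gives
$$\Pr\big(|\langle e,x\rangle|>\tfrac12\big)\le\frac{4R^2}{d-N(L+1)} .$$
A phase contains at most $n(m+1)bN$ such points. For $d$ large enough, a union bound shows that the following event has probability at least $1/2$: every query and decision $x$ of the auxiliary run satisfies $|\langle e,x\rangle|\le1/2$ for every $e$ then unknown to its learner.

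On this event, each deleted link with $\pi+2\le l\le L$ has $c_l\le\frac12+\frac12-1=0$ at the query. Since $e_{k,L}$ is unknown and $|\alpha\langle u,x\rangle|\le L$, we also have $c_{L+1}\le-1/2$. Deleting nonpositive links changes neither the value nor the gradient. By induction over the steps, the true run coincides with the auxiliary run.

**The regret.** By $(*)$, learners in $\mathcal B$ do not know $e_{k,0}$ when they make their decisions in block $k$. By (13) and $R\le6\sqrt N L^{3/2}$, the expected average regret of the phase is at least
$$\frac12\cdot\frac14\cdot Nb\cdot3L^2\ \ge\ \frac{b\sqrt N}{208}\cdot13\sqrt L\cdot R .$$

Finally, replace $F_i(x)$ by $(\lambda\zeta^2/\alpha)F_i(x/\zeta)$ on the ball of radius $\zeta R$, where $\zeta=G\alpha/(13\lambda\sqrt L)$. The new losses satisfy Assumption 1, and the bound becomes $b\sqrt N\,G\,\zeta R/208$. Since $\sqrt N\ge\max\{1,\sqrt\kappa/(37L)\}$, this proves (11). ∎

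## Appendix E. Proof of Corollary 6

**Upper bound.** We show that $\Delta=O(\delta_\gamma\log n)$, using Chebyshev polynomials $\mathsf T_k$ as in Scaman et al. (2017). Let $S=(W^t+(W^t)^\top)/2$. The symmetric matrix
$$\mathsf T_k\big(S/(1-\gamma)\big)\big/\mathsf T_k\big(1/(1-\gamma)\big)$$
fixes $\mathbf1$ and vanishes on pairs at distance more than $k$ in $\mathcal G_t$. Its norm on $\mathbf1^\perp$ is at most $1/\cosh(k\sqrt\gamma)$, because $\cosh\sqrt\gamma\le1/(1-\gamma)$.

Suppose a window contains $k_1,k_2,\dots$ exchanges from successive rounds, and $\sum_l\log\cosh(k_l\sqrt\gamma)>\log n$. Then the product of the corresponding matrices has only positive entries, so every learner can reach every other within the window. We use the bound $\log\cosh s\ge\min\{s,s^2\}/3$.

Let $k_0=\lfloor3\log n/\sqrt\gamma\rfloor+1$. If $K\ge k_0$, any window of $2k_0$ exchanges contains $k_0$ from a single round, so $\Delta\le2k_0$. Otherwise, $a=3\log n/\min\{K\sqrt\gamma,K^2\gamma\}$ is at least one, and $\lfloor a\rfloor+1$ full rounds suffice. Hence $\Delta\le(a+2)K\le3aK$. Both cases give the claim.

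**Lower bound.** By Theorem 5, it suffices to find a network with gap at least $\gamma$ and $\tau=\Omega(\delta_\gamma)$. Let $b=\lfloor1/(120K^2\gamma)\rfloor$.

If $b=0$, then $\delta_\gamma\le12/\sqrt\gamma$. Take a path with $n=\max\{2,\lfloor1/\sqrt\gamma\rfloor\}$ learners. For $n=2$, use uniform weights. Otherwise use $W=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian. Its gap is $\sin^2(\pi/(2n))\ge1/n^2\ge\gamma$. In both cases $\tau\ge(n-1)/2=\Omega(1/\sqrt\gamma)$.

If $b\ge1$, we adapt the moving bottleneck of Kovalev et al. (2021). Order $n=3bK$ learners in a line, and let $\mathcal A$ and $\mathcal B$ be the first and last thirds. In round $l$ of each block of $b$ rounds, the $l$-th group of $K$ consecutive middle learners is the *bridge*. The learners before it form one clique, and those after it form another. A path of $K+1$ edges through the bridge joins the cliques.

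In one round, a message from the left clique can get no farther than the bridge, which joins the left clique in the next round. Nothing from $\mathcal A$ reaches $\mathcal B$ within a block, so the network is $(bK+1)$-separated.

Give clique edges weight $1/n$ and path edges weight one. Weighted degrees are at most two, so $W=I-\mathcal L/4$ is doubly stochastic and positive semidefinite.

To bound the gap, take $v\perp\mathbf1$ and let $\mathcal E=v^\top\mathcal Lv$. Each clique has at least $n/3$ members, so the squared deviations from its mean sum to at most $3\mathcal E$. Two entries in a clique thus differ by at most $\sqrt{6\mathcal E}$. Two entries on the joining path differ by at most $\sqrt{2K\mathcal E}$. The squared range of $v$ is therefore at most $40K\mathcal E$, which gives $\|v\|^2\le10nK\mathcal E$.

The gap is at least $1/(40nK)=1/(120bK^2)\ge\gamma$. Since $K^2\gamma\le1$, we conclude that $\tau>bK\ge1/(240K\gamma)=\Omega(\delta_\gamma)$. ∎

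## Appendix F. Proof of Remark 3

Let $\kappa\ge4$, $a=G/(2\lambda)$ and $\mathcal X=[-a,a]$. With identical local losses and a common initial point, the Euclidean DOMD-MADGC is projected gradient descent with a fixed step size $\eta$.

Suppose $\eta\le2/\beta$. Let $u$ be the endpoint of $\mathcal X$ farther from the current decision, and repeat the loss $\frac\lambda2(x-u)^2$. The distance to $u$ starts at $a$ or more and is multiplied by $1-\lambda\eta$ in each round. The accumulated regret tends to at least $a^2/(4\eta)\ge G\kappa a/16$. Repeating this construction with long phases costs $\Omega(G\kappa a)$ regret for every $2a$ of path length.

Suppose $\eta>2/\beta$. Use the fixed loss with $f'(x)=\lambda x+\operatorname{clip}((\beta-\lambda)x)$, where clipping is to $[-G/2,G/2]$. It satisfies Assumption 1. The ratio $\eta f'(x)/x$ is continuous on $(0,a]$ and exceeds two near zero. Either it equals two at some $x_0$, or it exceeds two at $x_0=a$. Started at $x_0$, the decisions alternate between $x_0$ and $-x_0$. The regret then grows linearly in $T$ although $C_T=0$. ∎
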